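\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\begin{frontmatter}
\title{\textbf{Learning One Neural Operator across Riemannian Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators learn mappings between functions, and in science and engineering these functions often live on curved geometries that change from one sample to the next. The Neural Operator on Riemannian Manifolds (NORM) of Chen et al.\ is a universal approximator once the manifold and its Laplacian eigenbasis are fixed, so its weights depend on both. Existing theorems for varying geometries need a common reference domain or representation space. Here, we prove that one set of weights serves all closed manifolds with dimension at most $n$, a lower Ricci bound and two-sided diameter bounds, together with all their eigenbases. Topology and dimension may vary, and the volume may collapse. A NORM with two blocks approximates, uniformly over this class, every operator that is uniformly continuous in the input and the geometry. For Lipschitz operators with $H^1$ inputs, $m$ eigenpairs give the error $O(m^{-1/n})$, the best order that the spectral decoder allows even on a single known manifold. An algebraic rate persists when the network is given the diameter in place of the eigenvalues. In general, neither one block nor a fixed number of modes is enough. The main ingredient is a reconstruction theorem: $m$ eigenvalues and the joint distribution of the values of $m$ eigenfunctions determine the manifold to within $O(m^{-1/n})$ in the Gromov--Hausdorff distance.
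\end{abstract}

\begin{keyword}
Neural operator, Universal approximation, Riemannian manifold, Ricci curvature, Laplacian eigenfunctions
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many tasks in computational science require one physical law to be evaluated on many shapes. Heat spreads through every design of a shell according to the same equation, and the same reaction--diffusion model is solved on the organ surfaces of different patients. Each shape carries its own function spaces, and hence its own solution operator. A learned model is most useful when it is trained once and then applied to a new shape, which may admit no natural correspondence with the shapes seen before.

Neural operators approximate mappings between function spaces, and their theory on a fixed domain is well developed \cite{kovachki,godeke,liushen}. Chen et al.\ \cite{chen} introduced the Neural Operator on Riemannian Manifolds (NORM), whose blocks encode and decode functions with eigenfunctions of the Laplace--Beltrami operator (LBO). They proved that one block approximates any Lipschitz operator on a compact set of inputs. Lanthaler, Li and Stuart \cite{lls} showed that spatial averaging is sufficient nonlocality for universality. Voderholzer, Vetter and O'Leary-Roseberry \cite{amor} then obtained universality without coordinates, from any fixed finite basis that contains the constants and separates points. In all these theorems, the weights are chosen after the domain and the basis. For varying geometries, universality \cite{dimon,xiao} and expression rates \cite{harbrecht} have been proved by deforming a reference domain. Zhu and Jin \cite{zhujin} allow more general geometric states, provided that they are injected into a fixed normed space with convergent finite-dimensional reconstructions. However, an abstract family of manifolds comes with neither structure. Its eigenfunctions are also defined only up to signs and rotations within eigenspaces, an ambiguity usually handled by invariant architectures \cite{lim}. To our knowledge, no universal approximation theorem, with or without a rate, covers a whole class of manifolds defined by curvature and diameter bounds.

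This paper proves such a theorem for NORM. It reverses the order of quantifiers in \cite{chen}: the weights are chosen first, and they work for every manifold in the class and every eigenbasis. The network uses no coordinates, reference shape or alignment of bases, and no lower bound on the volume or the injectivity radius is assumed. The error is bounded explicitly in the number of modes, and its order is optimal for the spectral decoder. The construction uses two blocks, and we show that one block cannot suffice in general. The theorem is illustrated by reaction--diffusion equations, geodesic interactions and discretised geometries.

\section{Neural operator across Riemannian manifolds}

\subsection{Problem definition}

Fix $n\ge1$, $\kappa\ge0$ and $D\ge1$. Let $\fM=\fM(n,\kappa,D)$ be the class of closed connected Riemannian manifolds $M$ with
\[
1\le\dim M\le n,\qquad \mathrm{Ric}\ge-\kappa,\qquad D^{-1}\le\diam M\le D .
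\]
Every closed connected manifold of positive dimension lies in such a class. Denote by $d$ the geodesic distance, by $\mu$ the volume normalised to total mass one, and by $L=-\Delta$ the LBO, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. An \emph{eigenbasis} $\Phi$ is any real orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\mu)$ with $L\phi_k=\lambda_k\phi_k$. We write $\Phi_m=(\phi_1,\dots,\phi_m)$, and $\Pi_m$ for the projection onto the span of $\phi_0,\dots,\phi_m$. Primes refer to a second manifold $M'$.

A \emph{sample} is a triple $\xi=(M,\Phi,a)$ with $M\in\fM$ and $a\in L^2(M;\R^{d_a})$. A set $\cK$ of samples is \emph{admissible} if its inputs are bounded in $L^2$ and
\begin{equation}\label{eq:em}
e_m:=\sup_{\xi\in\cK}\Big(\sum_{k}\min\{1,\lambda_k/\lambda_m\}\,|\langle a,\phi_k\rangle|^2\Big)^{1/2}\longrightarrow0\qquad(m\to\infty).
\end{equation}
This is the analogue of compactness. A compact set of inputs on one manifold is admissible. For $0<\alpha\le1$, so is the set $\cK_\alpha$ of \emph{all} samples with $\|a\|_{H^\alpha}:=\|(1+L)^{\alpha/2}a\|_{L^2}\le1$. For this set $e_m\le Cm^{-\alpha/n}$, by \eqref{eq:eig} below.

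Functions on different manifolds are compared through a \emph{coupling}, that is, a probability measure $\pi$ on $M\times M'$ with marginals $\mu$ and $\mu'$. Both $L^2(\mu)$ and $L^2(\mu')$ are then closed subspaces of $L^2(\pi)$. We extend $S=(1+L)^{-1/2}$ and $S'=(1+L')^{-1/2}$ by zero on the respective orthogonal complements, and define the distortion
\begin{equation}\label{eq:dis}
\dis(\pi)=\|d-d'\|_{L^2(\pi\otimes\pi)}+\|S-S'\|_{L^2(\pi)\to L^2(\pi)} .
\end{equation}
The first term is the Gromov--Wasserstein distortion \cite{memoli}. The second measures how far $\pi$ is from matching the two Laplacians.

An \emph{operator} $\cG$ on $\cK$ assigns a function $\cG(\xi)\in L^2(M)$ to each sample. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, with $\omega(0+)=0$, and fix an integer $m_0\ge0$. We say that $\cG$ \emph{has modulus} $\omega$ if, for all $\xi,\xi'\in\cK$ and all couplings $\pi$,
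\begin{equation}\label{eq:mod}
\|\cG(\xi)-\cG(\xi')\|_{L^2(\pi)}\le\omega\Big(\dis(\pi)+\|a-a'\|_{L^2(\pi)}+\|\Phi_{m_0}-\Phi'_{m_0}\|_{L^2(\pi)}\Big).
\end{equation}
It is \emph{Lipschitz} if $\omega$ is linear. Each term on the right weakens the requirement, so continuity with respect to either term of \eqref{eq:dis} alone is enough. For intrinsic operators one takes $m_0=0$, and the last term is absent. A positive $m_0$ also admits operators that break the symmetries of $M$.

\subsection{Reading the geometry from the Laplacian}

Following \cite{chen}, a \emph{block} with $m$ modes is a map $\cN=\cD\circ\cR\circ\cE$. Here $\cR$ is a neural network between Euclidean spaces, and the encoder and decoder act on each channel by
\[
\cE(v)=(\langle v,\phi_0\rangle,\dots,\langle v,\phi_m\rangle),\qquad \cD(\beta)=\sum_{k=0}^m\beta_k\phi_k .
\]
The same $\cR$ can be run on every sample. But the coefficients of the input need not reveal the manifold, since they all vanish when $a=0$.

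The missing information is contained in the joint distribution of the values of $\phi_1,\dots,\phi_m$, which is a probability measure on $\R^m$ whatever the manifold. Describing a geometry through its eigenfunctions goes back to \cite{bbg,kasue}. Under lower Ricci bounds, closeness of eigenvalues and eigenfunctions is known to be qualitatively equivalent to measured Gromov--Hausdorff closeness; see \cite{honda} and \cite[Proposition 6.3]{hondalu}. All eigenvalues together with all triple products of eigenfunctions also determine a manifold; see \cite{triple} and the references there. We need a quantitative statement for finitely many modes, as well as a version without eigenvalues. Both are proved in Theorem \ref{thm:rec} of Supplementary Materials S2.

\subsection{Framework of the two-block neural operator}

Let $\sigma$ be the ReLU function. The network receives $v=(a,\bs)$, where $\bs$ is a vector of positive numbers supplied as constant channels. It will be either $(\lambda_1,\dots,\lambda_m)$ or the single number $\diam M$. A \emph{two-block NORM} is one L-layer of \cite{chen} followed by one block:
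\[
\cG_\theta=\cN_2\circ\cL_1,\qquad \cL_1(v)=\sigma\big(Wv+b+\cN_1(v)\big).
\]
If $\cR_1$ is a constant map, then $\cN_1$ writes any prescribed combinations $B\Phi_m$ into the channels. The coefficient of $\phi_0=1$ in the second encoder is the mean of each channel, and $\bs$ passes through $\sigma$ unchanged. Hence two-block NORMs include all maps
\begin{equation}\label{eq:net}
\cG_\theta(\xi)=\sum_{k=0}^m\beta_k\phi_k,\qquad \beta=R\Big(\bs,\ \int_M\sigma(W_0a+B\Phi_m+b_0)\,d\mu\Big),
\end{equation}
where $R$ is a ReLU network with one hidden layer. Averaging pointwise features is the mechanism of \cite{lls}, and generating the modes inside the network is the device of \cite{amor}. There they identify an input on a known domain, whereas here they also identify the domain.

\subsection{Universal approximation across manifolds}

\begin{theorem}[\textbf{Universal approximation across Riemannian manifolds}]\label{thm:main}
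There is a constant $C=C(n,\kappa,D,m_0)$ with the following property. Let $\cK$ be admissible, let $\cG$ have modulus $\omega$ on $\cK$, and let $m\ge\max\{m_0,1\}$.
\begin{enumerate}
\item[(i)] For $\bs=(\lambda_1,\dots,\lambda_m)$, there is a single two-block NORM with $m$ modes such that
\[
\sup_{\xi\in\cK}\|\cG(\xi)-\cG_\theta(\xi)\|_{L^2(M)}\le3\,\omega\big(Cm^{-1/n}+2e_m\big).
\]
\item[(ii)] For $\bs=\diam M$, the same holds with $m^{-\gamma}$ in place of $m^{-1/n}$, where $\gamma=\dfrac{2}{n^2(n+167)}$.
\end{enumerate}
In both cases the error tends to zero as $m\to\infty$. For a Lipschitz operator on $\cK_\alpha$, $0<\alpha\le1$, the error in (i) is $O(m^{-\alpha/n})$, uniformly over all $M\in\fM$, all eigenbases and all inputs with $\|a\|_{H^\alpha}\le1$.
\end{theorem}

If the shapes are normalised to a common diameter, the network in (ii) receives only the input $a$. Its sole access to the geometry is then through its encoders and decoders.

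\begin{proof}[Outline of the proof]
Describe a sample by $\bs$ and the distribution of $(a,\Phi_m)$. Theorem \ref{thm:rec} shows that two samples with close descriptions admit a coupling of small distortion, so their outputs have close coefficients. The descriptions form a precompact set, on which finitely many averaged ReLU features distinguish any two that are not close. The complete proof is given in Supplementary Materials S3.
\end{proof}

Different input and output manifolds, both varying, need one more block and are treated in Supplementary Materials S1.2.

\section{Results}

We verify \eqref{eq:mod} in three cases, and then examine which parts of Theorem \ref{thm:main} can be improved.

\subsection{Reaction--diffusion equations (Case 1)}

Let $F:\R\to\R$ be Lipschitz, let $\partial_tu=\Delta u+F(u)$ with $u(0)=a$, and put $\cG(\xi)=u(1)$ on $\cK_\alpha$. Given a coupling, extend the heat operators by zero to $L^2(\pi)$. Then $e^{-tL}=e^t\psi(S/\sqrt t)$, where $\psi(x)=e^{-1/x^2}$ and $\psi(0)=0$. The function $\psi-1$ and all its derivatives are integrable, so its Fourier transform decays rapidly. Since $\|e^{i\zeta S}-e^{i\zeta S'}\|\le|\zeta|\,\|S-S'\|$, Fourier inversion gives
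\[
\|e^{-tL}-e^{-tL'}\|\le Ct^{-1/2}\|S-S'\|,\qquad0<t\le1 .
\]
The norms $\|F(u(t))\|_{L^2}$ are uniformly bounded for $t\le1$. By Duhamel's formula, $y(t)=\|u(t)-u'(t)\|_{L^2(\pi)}$ therefore satisfies
\[
y(t)\le\|a-a'\|_{L^2(\pi)}+C_Ft^{-1/2}\|S-S'\|+\Lip(F)\int_0^ty .
\]
Gronwall's inequality shows that $\cG$ is Lipschitz with $m_0=0$. Thus one network solves the equation on every manifold of $\fM$, with error $O(m^{-\alpha/n})$.

\subsection{Geodesic interactions (Case 2)}

Let $F$ be Lipschitz and put $\cG(\xi)(x)=\int_MF\big(d(x,y),a(x),a(y)\big)\,d\mu(y)$. Writing both integrals with respect to $\pi$ gives
\[
\|\cG(\xi)-\cG(\xi')\|_{L^2(\pi)}\le\Lip(F)\big(\|d-d'\|_{L^2(\pi\otimes\pi)}+2\|a-a'\|_{L^2(\pi)}\big).
\]
The error on $\cK_\alpha$ is again $O(m^{-\alpha/n})$, although the network in (i) is given no distances.

\subsection{Arbitrary continuous operators on fixed manifolds (Case 3)}

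Fix $M$ and $\Phi$, a compact set $K\subset L^2(M)$ and a continuous map $\cG:K\to L^2(M)$. Choose $m_0$ such that $\Phi_{m_0}$ is injective, which is possible by \cite{bates}. Consider self-couplings $\pi_j$ and inputs $a_j,a_j'\in K$ for which the argument of $\omega$ in \eqref{eq:mod} tends to zero. By injectivity, $d(x,x')\to0$ in $\pi_j$-probability. Hence $\|f(x)-f(x')\|_{L^2(\pi_j)}\to0$ for continuous $f$, and by density this holds uniformly for $f$ in a compact subset of $L^2$.

Applied to $K$, this gives $\|a_j-a_j'\|_{L^2(M)}\to0$, and so $\|\cG(a_j)-\cG(a_j')\|_{L^2(M)}\to0$. Applied to $\cG(K)$, it then shows that the left side of \eqref{eq:mod} tends to zero. As $\cG(K)$ is bounded, $\cG$ has a modulus. The same argument works for two fixed manifolds. For closed connected manifolds, the setting of \cite{chen} is thus the special case in which the geometry and the basis are frozen. In that case one block already suffices.

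\subsection{Analysis}

The next theorem shows that the rate, the second block and the growth of $m$ are all needed. It holds for either choice of $\bs$, and is proved in Supplementary Materials S4.

\begin{theorem}[\textbf{Limits of approximation across manifolds}]\label{thm:low}
In each statement below there are an operator on $\cK_\alpha$, with $\omega(t)=t$ and $m_0=0$, and a constant $c>0$ independent of $m$ and of the network.
\begin{enumerate}
\item[(a)] Every model that ends with the decoder $\cD$ on $m$ modes has uniform error at least $cm^{-\alpha/n}$, even on one fixed manifold.
\item[(b)] Let $n\ge4$ and let $D$ be large enough. Every network containing only one block has uniform error at least $c$. This remains true with arbitrary continuous pointwise layers before and after the block, and a skip connection.
\item[(c)] Let $n\ge2$ and $D\ge2$. For large $m$, every network made of any number of pointwise layers and blocks with $m$ modes has uniform error at least $cm^{-1/(n-1)}$.
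\end{enumerate}
\end{theorem}

By (a), not knowing the geometry in advance costs only a constant factor in the worst-case number of modes. Parts (b) and (c) show that the one-block theorem of \cite{chen} and the fixed-mode theorems of \cite{lls,amor} do not extend to the class $\fM$.

\section{Discussion}

The universality of NORM holds uniformly in the geometry. Two blocks with shared weights serve manifolds of different topology and dimension, under every choice of signs and rotations of the eigenfunctions. The latter also matters for a single shape, since eigensolvers on different meshes need not return consistent bases. Supplementary Materials S1.1 gives the resulting guarantee for discretised data.

The result has limitations. It counts blocks and modes, and gives no bound on the widths or on the amount of training data. The approximators are general networks with biases, as in the theorem of \cite{chen}, rather than the mode-wise linear maps of its implementation. The exponent $\gamma$ has not been optimised, and we do not know whether the rate $m^{-1/n}$ is attainable without eigenvalues. For networks ending with a nonlinear pointwise layer, a gap remains between $m^{-1/n}$ and the bound in Theorem \ref{thm:low}(c). Finally, manifolds with boundary are covered only to the extent of the remark at the end of Supplementary Materials S3.

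\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,\kappa,D$. In S3 they may also depend on $m_0$. A subscript $m$ indicates further dependence on $m$.

\section{Methodology}

\subsection{Discretised version of the network}

Formula \eqref{eq:net} makes sense on any finite set with probability weights $\hat\mu$ and data $\hat a,\hat\Phi_m,\hat\bs$. Suppose that, for \emph{some} sample $\xi\in\cK$ and some coupling $\pi$ of $\mu$ and $\hat\mu$,
\[
|\bs-\hat\bs|+\|(a,\Phi_m)-(\hat a,\hat\Phi_m)\|_{L^2(\pi)}\le\eta\le1 .
\]
The maps $\sigma$ and $R$ are Lipschitz, and $\beta$ is bounded on $\cK$. Hence the discrete output is within $C_\theta\eta$ of $\cG_\theta(\xi)$ in $L^2(\pi)$, where $C_\theta$ depends only on the network and on $\cK$. So Theorem \ref{thm:main} holds on the mesh with the additional error $C_\theta\eta$. Since $\cK_\alpha$ contains all eigenbases, the computed eigenvectors only have to be close to one of them.

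\subsection{Different input and output manifolds}

Let a sample consist of two manifolds $\cX,\cY\in\fM$ with eigenbases and an input $a$ on $\cX$, and let $\cG(\xi)\in L^2(\cY)$. In \eqref{eq:mod}, take two couplings $\pi_\cX$ and $\pi_\cY$. Measure the inputs in $L^2(\pi_\cX)$ and the outputs in $L^2(\pi_\cY)$, and include the distortion and eigenfunction terms of both couplings. Let $\bs$ contain the data of both manifolds. Then Theorem \ref{thm:main} holds with three blocks, of types $\cX\to\cX$, $\cX\to\cY$ and $\cY\to\cY$.

Indeed, keep the first layer as before. The second layer has an affine approximator. It copies the nonnegative channel means from $\cX$ into constant channels on $\cY$, and writes affine functions of $\Phi^\cY_m$ into further channels. After the activation, the third block reads all the means. This gives \eqref{eq:net} with the extra argument $\int_\cY\sigma(B_1\Phi_m^\cY+b_1)\,d\mu_\cY$.

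The proof in S3 needs two changes. In Step 1, use the diagonal coupling on $\cX$ and the heat coupling on $\cY$. In Steps 2 and 3, add the distribution of $\Phi^\cY_m$ to the description of a sample, and apply Theorem \ref{thm:rec} to each of the two couplings.

\section{About LBO eigenfunctions}

\subsection{Standard estimates}

Let $P_t=e^{-tL}$, let $p_t$ be its kernel with respect to $\mu$, and write $d_x=d(x,\cdot)$. The following known estimates hold on $\fM$. The Bishop--Gromov inequality \cite{schoenyau} gives
\begin{equation}\label{eq:vol}
\mu(B(x,R))\le C(R/r)^n\mu(B(x,r))\quad(0<r\le R),\qquad \mu(B(x,r))\ge cr^n\quad(r\le D).
\end{equation}
The heat kernel estimate of Li and Yau \cite{liyau}, combined with \eqref{eq:vol}, gives
\begin{equation}\label{eq:gauss}
p_t(x,y)\le C\mu(B(x,\sqrt t))^{-1}e^{-d(x,y)^2/(5t)}\le Ct^{-n/2}\qquad(0<t\le D^2).
\end{equation}
The eigenvalue bounds of Gromov, Li--Yau and Cheng (see \cite{bbg,schoenyau,cheng}) give, for some $0<c_0\le1$,
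\begin{equation}\label{eq:eig}
c_0^2k^{2/n}\le\lambda_k\le Ck^2\qquad(k\ge1).
\end{equation}
The local Poincar\'e inequality and its reverse \cite[Theorem 4.7.2]{bgl} give
\begin{equation}\label{eq:poin}
2te^{-2\kappa t}|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2\le2te^{2\kappa t}\Lip(f)^2\qquad(t>0),
\end{equation}
where the first inequality holds for all bounded measurable $f$. Laplacian comparison \cite{schoenyau} gives $\Delta d_x^2\le C$ in the sense of distributions, and therefore
\begin{equation}\label{eq:lap}
P_t(d_x^2)\le P_s(d_x^2)+C(t-s)\quad(0\le s\le t),\qquad P_t(d_x^2)(x)\le Ct .
\end{equation}
Finally, \eqref{eq:gauss} at $t=\Lambda^{-2}$ and \eqref{eq:poin} at $t=1/\lambda_k$ imply, for $\Lambda\ge1$ and $k\ge1$,
\begin{equation}\label{eq:sup}
\sum_{\lambda_j\le\Lambda^2}\phi_j(x)^2\le C\Lambda^n,\qquad\|\phi_k\|_\infty\le C\lambda_k^{n/4},\qquad\|\nabla\phi_k\|_\infty\le C\lambda_k^{1/2+n/4}.
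\end{equation}

\subsection{Reconstruction from finitely many eigenpairs}

\begin{theorem}[\textbf{Reconstruction from LBO eigenfunctions}]\label{thm:rec}
For every $m\ge1$ there is $\delta=\delta(m,n,\kappa,D)>0$ with the following property. Let $M,M'\in\fM$ have eigenbases $\Phi,\Phi'$, and let $\pi$ be a coupling with $\|\Phi_m-\Phi_m'\|_{L^2(\pi)}\le\delta$.
\begin{enumerate}
\item[(i)] If $|\lambda_k-\lambda_k'|\le m^{-9}$ for $k\le m$, then $\dis(\pi)+d_{GH}(M,M')\le Cm^{-1/n}$.
\item[(ii)] If $|\diam M-\diam M'|\le\delta$, then $\dis(\pi)+d_{GH}(M,M')\le Cm^{-\gamma}$.
\end{enumerate}
\end{theorem}

We first bound the part of the heat kernel that the low modes do not see, by the finite propagation method of Cheeger, Gromov and Taylor \cite{cgt}. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $\Lambda\ge1$, write $p_\tau=l_\tau+q_\tau$, where $l_\tau$ is the kernel of $\chi(\sqrt L/\Lambda)e^{-\tau L}$.

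\begin{lemma}\label{lem:tail}
For $\Lambda^{-2}\le\tau\le D^2$ and $z\in M$,
\[
\int|q_\tau(z,y)|\big(1+d(z,y)^2/\tau\big)\,d\mu(y)\le C(\Lambda^2\tau)^{-3}.
\]
\end{lemma}

\begin{proof}
We have $q_\tau(z,\cdot)=g(\sqrt{\tau L})\,p_{\tau/2}(z,\cdot)$ with $g(s)=\big(1-\chi(s/(\Lambda\sqrt\tau))\big)e^{-s^2/2}$. This even function vanishes for $|s|\le\Lambda\sqrt\tau/2$, so each of its Schwartz seminorms is $O((\Lambda^2\tau)^{-3})$. Put $w=1+d_z/\sqrt\tau$, $N=n+2$ and $V=\mu(B(z,\sqrt\tau))$.

The operator $\cos(\zeta\sqrt{\tau L})$ is an $L^2$ contraction, and it enlarges supports by at most $|\zeta|\sqrt\tau$. Split a function $f$ over annuli about $z$ of width $(1+|\zeta|)\sqrt\tau$. The images of the pieces have bounded overlap. On the support of each image, $w$ is at most $3(1+|\zeta|)$ times its minimum on the original annulus. Hence
\[
\|w^N\cos(\zeta\sqrt{\tau L})f\|_{L^2}\le C(1+|\zeta|)^N\|w^Nf\|_{L^2}.
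\]
By \eqref{eq:vol} and \eqref{eq:gauss}, $\|w^Np_{\tau/2}(z,\cdot)\|_{L^2}\le CV^{-1/2}$ and $\|w^{-n}\|_{L^2}\le CV^{1/2}$. Integrating the last display against $|\hat g(\zeta)|$ gives $\|w^Nq_\tau(z,\cdot)\|_{L^2}\le C(\Lambda^2\tau)^{-3}V^{-1/2}$. The Cauchy--Schwarz inequality now bounds $\int|q_\tau|w^2\,d\mu$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}(i)]
Put $\Lambda=c_0m^{1/n}$, so that $\lambda_m,\lambda_m'\ge\Lambda^2$. We may assume $\Lambda\ge1$, since otherwise $m$ is bounded and the claim is trivial.

The parts of $S$ and $S'$ with indices $k>m$ have norm at most $1/\Lambda$. The parts with $k\le m$ differ by at most $m^{-9}+2m\delta$. Thus $\|S-S'\|\le C/\Lambda$ for small $\delta$, and it remains to compare the distances.

\medskip\noindent\textbf{Step 1: A correspondence between the manifolds}

Let $\Gamma=\{(x,x'):|\Phi_m(x)-\Phi_m'(x')|\le\Lambda^{-8}\}$. The set where this difference exceeds $\Lambda^{-8}/2$ has $\pi$-measure at most $4\Lambda^{16}\delta^2$. In particular, for small $\delta$,
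\begin{equation}\label{eq:off}
\pi(\Gamma^c)\le\Lambda^{-n-8}.
\end{equation}
By \eqref{eq:vol}, \eqref{eq:eig} and \eqref{eq:sup}, every $x\in M$ is the centre of a ball of measure at least $c_m$ on which $|\Phi_m-\Phi_m(x)|\le\Lambda^{-8}/2$. If $4\Lambda^{16}\delta^2<c_m$, some $y$ in this ball and some $y'\in M'$ satisfy $|\Phi_m(y)-\Phi'_m(y')|\le\Lambda^{-8}/2$. Then $(x,y')\in\Gamma$. By symmetry, $\Gamma$ projects onto both manifolds. Define
\[
E=\sup\{|d(x,y)-d'(x',y')|:(x,x'),(y,y')\in\Gamma\}\le D .
\]
We have $d_{GH}(M,M')\le E/2$, and $\|d-d'\|_{L^2(\pi\otimes\pi)}\le E+C/\Lambda$ by \eqref{eq:off}. So it suffices to prove $E\le C/\Lambda$. Assume $E>1/\Lambda$ and set
\[
h=\sqrt{E/\Lambda},\qquad\text{so that}\quad E/h=\Lambda h\ge1,\quad h\le D .
\]
We will show that $E\le Ch$, which is the required bound.

\medskip\noindent\textbf{Step 2: Comparing the heat kernels}

Let $h^2\le\tau\le D^2$ and $\eta_\tau=(h^2/\tau)^3$, so that $c\Lambda^{-6}\le\eta_\tau\le1$. We claim that, for $(z,z')\in\Gamma$,
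\begin{equation}\label{eq:ker}
\int|p_\tau(z,y)-p'_\tau(z',y')|\big(1+d(z,y)^2/\tau\big)\,d\pi(y,y')\le C\eta_\tau .
\end{equation}
The weight in this integral is at most $C\Lambda^2$. The function $\lambda\mapsto\chi(\sqrt\lambda/\Lambda)e^{-\tau\lambda}$ is $C$-Lipschitz, bounded by $1$, and zero for $\lambda\ge\Lambda^2$. Replace first the eigenvalues and then the eigenfunctions in the expansion of $l_\tau$. Only indices $k\le m$ with $\lambda_k\le\Lambda^2+1$ contribute, so \eqref{eq:sup} and $m\ge\Lambda^n$ give, for small $\delta$,
\[
\|l_\tau(z,\cdot)-l'_\tau(z',\cdot)\|_{L^2(\pi)}\le Cm^{-9}\Lambda^{n/2}+\Lambda^{-8}+C_m\delta\le C\Lambda^{-8}.
\]
Thus $l_\tau-l'_\tau$ contributes at most $C\Lambda^{-6}$ to \eqref{eq:ker}. By Lemma \ref{lem:tail}, $q_\tau$ contributes at most $C(\Lambda^2\tau)^{-3}\le C\eta_\tau$.

For $q_\tau'$ we split the integral. If $(y,y')\in\Gamma$, then $d(z,y)\le d'(z',y')+E$, and so
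\[
1+d(z,y)^2/\tau\le3(\Lambda h)^2\big(1+d'(z',y')^2/\tau\big).
\]
By Lemma \ref{lem:tail} on $M'$, the integral over $\Gamma$ is at most $C(\Lambda h)^2(\Lambda^2\tau)^{-3}=C(\Lambda h)^{-4}\eta_\tau\le C\eta_\tau$. Outside $\Gamma$ we use $|q'_\tau|\le\sup_{x'}p'_\tau(x',x')\le C\Lambda^n$ and \eqref{eq:off}, which give $C\Lambda^{-6}$. This proves \eqref{eq:ker}.

\medskip\noindent\textbf{Step 3: Transferring Lipschitz functions}

Let $u$ be $1$-Lipschitz on $M$, and let $u'(y')$ be the conditional expectation of $u(y)$ given $y'$ under $\pi$. Both heat kernels have integral one. Hence, for $(z,z')\in\Gamma$, \eqref{eq:ker} gives
\[
|P_\tau u(z)-P'_\tau u'(z')|=\Big|\int(u(y)-u(z))\big(p_\tau(z,y)-p_\tau'(z',y')\big)\,d\pi\Big|\le C\sqrt\tau\,\eta_\tau .
\]
Put $\bar u=P_\tau u(z)$. By \eqref{eq:lap}, $|\bar u-u(z)|\le C\sqrt\tau$, so $(u(y)-\bar u)^2\le C\tau(1+d(z,y)^2/\tau)$. We apply in turn the first inequality of \eqref{eq:poin} on $M'$, Jensen's inequality, and \eqref{eq:ker} with the second inequality of \eqref{eq:poin} on $M$:
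\begin{align*}
2\tau e^{-2\kappa\tau}|\nabla P'_\tau u'|^2(z')&\le\int(u'(y')-\bar u)^2p'_\tau(z',y')\,d\mu'\\
&\le\int(u(y)-\bar u)^2p'_\tau(z',y')\,d\pi\ \le\ 2\tau e^{2\kappa\tau}+C\tau\eta_\tau .
\end{align*}
Every $z'\in M'$ occurs in $\Gamma$, so $\Lip(P'_\tau u')\le1+C\tau+C\eta_\tau$. Consequently, for $(z,z'),(\tilde z,\tilde z')\in\Gamma$,
\begin{equation}\label{eq:transfer}
P_\tau u(\tilde z)\le P_\tau u(z)+(1+C\tau+C\eta_\tau)\,d'(z',\tilde z')+C\sqrt\tau\,\eta_\tau .
\end{equation}

\medskip\noindent\textbf{Step 4: Increasing the time along a geodesic}

A small $\tau$ gives a poor Lipschitz constant in \eqref{eq:transfer}, while a large $\tau$ blurs the endpoints. We therefore let $\tau$ grow with the distance from the endpoints.

Let $(x,x'),(y,y')\in\Gamma$ and $d'(x',y')=2\ell$, and fix a shortest geodesic from $x'$ to $y'$. Let $J\ge0$ be the least integer with $2^Jh\ge\ell$. For $0\le j\le J$ put
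\[
r_j=\min\{2^jh,\ell\},\qquad\tau_j=2^{j/2}h^2 .
\]
Since $2^Jh\le D$, every $\tau_j$ lies in $[h^2,D^2]$. Let $z_j'$ be the point of the geodesic at distance $r_j$ from $x'$, and choose $z_j$ with $(z_j,z_j')\in\Gamma$. Take $u=d_x$ and set
\[
\epsilon_j=\max\{P_{\tau_j}u(z_j)-r_j,\,0\}.
\]
By \eqref{eq:transfer} and \eqref{eq:lap}, $\epsilon_0\le P_{h^2}u(x)+Ch\le Ch$.

Let $j<J$, so that $r_j=2^jh\le D$. Jensen's inequality, \eqref{eq:lap} and \eqref{eq:poin} give
\[
(P_{\tau_{j+1}}u)^2\le P_{\tau_{j+1}}(u^2)\le P_{\tau_j}(u^2)+C\tau_j\le(P_{\tau_j}u)^2+C\tau_j .
\]
Hence $P_{\tau_{j+1}}u(z_j)\le\sqrt{(r_j+\epsilon_j)^2+C\tau_j}\le r_j+\epsilon_j+C\tau_j/r_j$. Now apply \eqref{eq:transfer} at time $\tau_{j+1}$ to move from $z_j$ to $z_{j+1}$. As $r_{j+1}-r_j\le r_j$ and $\eta_{\tau_{j+1}}\le2^{-3j/2}$, we obtain
\[
\epsilon_{j+1}\le\epsilon_j+C\Big(\frac{\tau_j}{r_j}+\tau_jr_j+2^{-3j/2}\big(r_j+\sqrt{\tau_j}\big)\Big)\le\epsilon_j+C2^{-j/2}h .
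\]
Here we used $\tau_jr_j\le D^2\tau_j/r_j$. Summing over $j$ gives $P_{\tau_J}d_x(z_J)\le\ell+Ch$.

The point $z_J'$ is the midpoint of the geodesic. The same argument from the other end, with the same choice of $z_J$, gives $P_{\tau_J}d_y(z_J)\le\ell+Ch$. Since $d_x+d_y\ge d(x,y)$ everywhere,
\[
d(x,y)\le P_{\tau_J}(d_x+d_y)(z_J)\le d'(x',y')+Ch .
\]
Exchanging $M$ and $M'$ yields $E\le Ch=C\sqrt{E/\Lambda}$, and so $E\le C/\Lambda$.
\end{proof}

\subsection{Reconstruction without eigenvalues}

On one manifold, Weyl's law recovers the asymptotic size of $\lambda_k$ from the index $k$. It is not uniform on $\fM$, because the manifolds may collapse. We replace it by a quantity computed from the ordered eigenfunctions, using the classical idea of reading a principal symbol from oscillatory test functions. For $k\ge1$, define
\[
T_k(s)=1-\sum_{j<k}|\langle e^{is\phi_1},\phi_j\rangle|^2,\qquad\rho_k=\int_0^\infty T_k(s)\,\frac{ds}{s^2},\qquad\Theta=\int|\nabla\phi_1|\,d\mu .
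\]
We have $0\le T_k(s)\le\min\{1,s^2\}$, since $\|e^{is\phi_1}-1\|_{L^2}\le s$. Also $c\le\Theta\le C$, since $\lambda_1/\|\nabla\phi_1\|_\infty\le\Theta\le\sqrt{\lambda_1}$.

\begin{lemma}\label{lem:ruler}
For every $M\in\fM$, every eigenbasis and every $k\ge1$, we have $|\sqrt{\lambda_k}\,\rho_k-\Theta|\le C\lambda_k^{-1/14}$.
\end{lemma}

\begin{proof}
Put $f=|\nabla\phi_1|^2$. Bochner's formula gives $\|\mathrm{Hess}\,\phi_1\|_{L^2}^2\le\lambda_1^2+\kappa\lambda_1$, so $\|f\|_\infty+\|\nabla f\|_{L^2}\le C$ by \eqref{eq:sup}. For $s>0$, consider the self-adjoint operator $A=s^{-2}e^{-is\phi_1}Le^{is\phi_1}$. For smooth $\psi$,
\[
(A-f)\psi=s^{-2}L\psi-2is^{-1}\nabla\phi_1\cdot\nabla\psi+is^{-1}\lambda_1\phi_1\psi .
\]
The spectral measure of $A$ at the constant function $1$ is the probability measure
\[
\nu_s=\sum_j|\langle e^{is\phi_1},\phi_j\rangle|^2\,\delta_{\lambda_j/s^2},
\]
whose mean is $\langle A1,1\rangle=\lambda_1$.

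For $t$ between $0$ and $\zeta\in\R$, let $\psi=e^{i(\zeta-t)f}$ and $\varphi=e^{-itA}1$. Then $|\psi|=1$, $\|\nabla\psi\|_{L^2}\le C|\zeta|$ and $\|\varphi\|_{L^2}=1$. Moreover $\|\nabla(e^{is\phi_1}\varphi)\|_{L^2}^2=s^2\langle A\varphi,\varphi\rangle=s^2\lambda_1$, so $\|\nabla\varphi\|_{L^2}\le Cs$. Integrating the term $L\psi$ by parts gives
\[
\Big|\frac{d}{dt}\langle\psi,\varphi\rangle\Big|=|\langle(A-f)\psi,\varphi\rangle|\le C(1+|\zeta|)/s .
\]
Integration in $t$ yields
\[
\Big|\int e^{i\zeta y}\,d\nu_s(y)-\int e^{i\zeta f}\,d\mu\Big|\le C|\zeta|(1+|\zeta|)/s .
\]
Let $g$ be a translate and dilate of a fixed smooth step, rising from $0$ to $1$ over an interval of length $\varepsilon\le1$. Fourier inversion of $g'$ gives
\[
\Big|\int g\,d\nu_s-\int g(f)\,d\mu\Big|\le\frac Cs\int|\widehat{g'}(\zeta)|(1+|\zeta|)\,d\zeta\le\frac{C}{s\varepsilon^2}.
\]
Now substitute $s=\sqrt{\lambda_k}/v$, so that $\sqrt{\lambda_k}\,\rho_k=\int_0^\infty T_k(\sqrt{\lambda_k}/v)\,dv$. Because the eigenvalues are ordered, $\nu_s((v^2,\infty))\le T_k(s)\le\nu_s([v^2,\infty))$. Therefore
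\begin{equation}\label{eq:sandwich}
\mu(f>v^2+\varepsilon)-\frac{Cv}{\sqrt{\lambda_k}\,\varepsilon^2}\le T_k(\sqrt{\lambda_k}/v)\le\mu(f>v^2-\varepsilon)+\frac{Cv}{\sqrt{\lambda_k}\,\varepsilon^2}.
\end{equation}
By Markov's inequality, both $T_k(\sqrt{\lambda_k}/v)$ and $\mu(f>v^2+\varepsilon)$ are at most $\lambda_1/v^2$. In addition,
\[
\int_0^\infty\mu(f\pm\varepsilon>v^2)\,dv=\int\sqrt{(f\pm\varepsilon)_+}\,d\mu=\Theta+O(\sqrt\varepsilon).
\]
Use \eqref{eq:sandwich} for $v\le V$ and the Markov bounds for $v>V$. This gives
\[
|\sqrt{\lambda_k}\,\rho_k-\Theta|\le C\Big(\sqrt\varepsilon+\frac1V+\frac{V^2}{\sqrt{\lambda_k}\,\varepsilon^2}\Big).
\]
Since $\lambda_k\ge c$, the choice $V=\max\{1,\lambda_k^{1/14}\}$ and $\varepsilon=V^{-2}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}(ii)]
Here $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $m$, uniformly in the manifolds, bases and coupling. For $j,k\le m$ and $s>0$, writing the inner products in $L^2(\pi)$ gives
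\begin{equation}\label{eq:coef}
|\langle e^{is\phi_j},\phi_k\rangle-\langle e^{is\phi'_j},\phi'_k\rangle|\le(1+s)\delta .
\end{equation}

\medskip\noindent\textbf{Step 1: Large eigenvalues agree up to a common factor}

For $1\le k\le m$, \eqref{eq:coef} gives $|T_k(s)-T_k'(s)|\le\min\{2m(1+s)\delta,\,1,\,s^2\}$. Hence $\rho_k-\rho_k'=o(1)$. Put $\vartheta=(\Theta/\Theta')^2\in[c,C]$.

By Lemma \ref{lem:ruler} and \eqref{eq:eig}, there is $k_0=k_0(n,\kappa,D)$ such that $\sqrt{\lambda_k}\rho_k$ and $\sqrt{\lambda'_k}\rho'_k$ lie in $[c,C]$ for $k\ge k_0$. For $k_0\le k\le m$ it follows that $\rho_k\ge c/m$, then that $\rho_k'/\rho_k=1+o(1)$, and then that $\lambda_k'/\lambda_k\in[c,C]$. Applying the lemma to both manifolds gives, for small $\delta$,
\begin{equation}\label{eq:rough}
|\lambda_k-\vartheta\lambda_k'|\le C\lambda_k^{13/14}\qquad(k\le m).
\end{equation}
For $k<k_0$ this follows directly from \eqref{eq:eig}, after enlarging $C$.

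\medskip\noindent\textbf{Step 2: Small eigenvalues inherit the accuracy of large ones}

Let $1\le j\le r\le m$ and $t\ge1$, where $r$ and $t$ will be chosen in terms of $m$. Put $w=e^{it\phi_j}$ and $w_k=|\langle w,\phi_k\rangle|^2$. By \eqref{eq:eig} and \eqref{eq:sup},
\[
\sum_kw_k=1,\qquad\sum_k\lambda_kw_k=t^2\lambda_j,\qquad\sum_k\lambda_k^2w_k=t^2\lambda_j^2+t^4\!\int|\nabla\phi_j|^4d\mu\le Ct^4r^{n+4}.
\]
The same relations hold on $M'$. We subtract the second identity for $M'$, multiplied by $\vartheta$, from that for $M$.

The terms with $k>m$ contribute at most $Ct^4r^{n+4}m^{-2/n}$, by the third relation and \eqref{eq:eig}. By \eqref{eq:coef}, \eqref{eq:rough} and Jensen's inequality, the terms with $k\le m$ contribute at most $C(t^2\lambda_j)^{13/14}+o(1)$. Dividing by $t^2$, we get
\[
|\lambda_j-\vartheta\lambda_j'|\le Cr^2t^{-1/7}+Ct^2r^{n+4}m^{-2/n}+o(1).
\]
Take $t=C_1r^{77}$ with $C_1$ large, and then $r=\lfloor c_1m^{2/(n(n+167))}\rfloor$ with $c_1$ small. If $r=0$, then $m$ is bounded and the claim is trivial. Otherwise each of the three terms is at most $r^{-9}/3$ for small $\delta$. Thus $|\lambda_j-\vartheta\lambda_j'|\le r^{-9}$ for all $j\le r$.

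\medskip\noindent\textbf{Step 3: Fixing the scale}

Let $M''$ be $M'$ with its Riemannian metric divided by $\vartheta$. It has the same probability measure and eigenbasis, and its eigenvalues are $\vartheta\lambda'_k$. Both $M$ and $M''$ lie in $\fM(n,C\kappa,CD)$. Apply part (i) in this class with $r$ modes. For small $\delta$, the distortion of $\pi$ between $M$ and $M''$, and also $d_{GH}(M,M'')$, are at most $Cr^{-1/n}\le Cm^{-\gamma}$.

In particular $|\diam M-\vartheta^{-1/2}\diam M'|\le Cm^{-\gamma}$. The hypothesis on the diameters then gives $|\vartheta-1|\le Cm^{-\gamma}$. Passing from $M''$ back to $M'$ changes the distance function and the operator $S$ by at most $C|\vartheta-1|$, which completes the proof.
\end{proof}

\section{About universal approximation across manifolds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon_m=m^{-1/n}$ in case (i) and $\varepsilon_m=m^{-\gamma}\ge m^{-1/n}$ in case (ii). Let $\Omega=\omega(C\varepsilon_m+2e_m)>0$, with $C$ sufficiently large. Write $u=\cG(\xi)$ and $\beta(\xi)=\cE(u)$. The argument of $\omega$ in \eqref{eq:mod} is bounded over all samples and couplings, so $U=\sup_\cK\|u\|_{L^2}$ is finite.

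\medskip\noindent\textbf{Step 1: Decoding error}

Couple a sample with itself by $d\pi=p_t(x,y)\,d\mu(x)\,d\mu(y)$, where $t=1/\lambda_m\le Cm^{-2/n}$. Let $I_1,I_2:L^2(\mu)\to L^2(\pi)$ be the two inclusions. For every $f\in L^2(\mu)$,
\begin{equation}\label{eq:heatc}
\|(I_1-I_2)f\|_{L^2(\pi)}^2=2\sum_k(1-e^{-t\lambda_k})|\langle f,\phi_k\rangle|^2 .
\end{equation}
Hence the input term in \eqref{eq:mod} is at most $\sqrt2\,e_m$, and the eigenfunction term is at most $C\sqrt t$. The identity also gives $\|(I_1-I_2)S\|\le\sqrt{2t}$, so $\|I_1SI_1^*-I_2SI_2^*\|\le2\sqrt{2t}$. By the triangle inequality and \eqref{eq:lap}, the metric distortion is at most $2\|d\|_{L^2(\pi)}\le C\sqrt t$. Since $2(1-e^{-1})>1$, applying \eqref{eq:heatc} to $u$ and using \eqref{eq:mod} gives
\begin{equation}\label{eq:dec}
\|u-\Pi_mu\|_{L^2}\le\|(I_1-I_2)u\|_{L^2(\pi)}\le\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2: Stability of the output coefficients}

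Let $\nu$ be the distribution of $(a,\Phi_m)$ under $\mu$. Describe the sample by $Z(\xi)=(\bs,\nu)$, and compare descriptions by $|\bs-\bs'|+W_2(\nu,\nu')$, where $W_2$ is the quadratic Wasserstein distance. Choose $\delta>0$ no larger than in Theorem \ref{thm:rec}, with $\delta\le m^{-9}$ and $U\delta\le\Omega/2$.

Suppose that two samples have descriptions at distance less than $\delta$. Disintegrate $\mu$ over $\nu$ and $\mu'$ over $\nu'$, and glue them along an optimal plan. This gives a coupling $\pi$ with
\[
\|(a,\Phi_m)-(a',\Phi_m')\|_{L^2(\pi)}<\delta .
\]
Theorem \ref{thm:rec} gives $\dis(\pi)\le C\varepsilon_m$. As $m\ge m_0$, \eqref{eq:mod} then gives $\|u-u'\|_{L^2(\pi)}\le\Omega$. In $L^2(\pi)$ we have $\beta_k(\xi)-\beta_k(\xi')=\langle u-u',\phi_k\rangle+\langle u',\phi_k-\phi_k'\rangle$. By Bessel's inequality,
\begin{equation}\label{eq:stab}
|\beta(\xi)-\beta(\xi')|\le\Omega+U\delta\le\tfrac32\Omega .
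\end{equation}

\medskip\noindent\textbf{Step 3: Construction of the network}

This step is the usual compactness argument for networks on measures; compare \cite{pevny}. By \eqref{eq:eig} and \eqref{eq:sup}, both $\bs$ and $\Phi_m$ are uniformly bounded on $\cK$. For every $r$, the input $a$ is within $e_r$ in $L^2$ of $\Pi_ra$, which is uniformly bounded. Since $e_r\to0$, the measures $\nu$ have uniformly integrable second moments. Therefore the closure $\mathcal Z$ of $Z(\cK)$ is compact \cite[Proposition 7.1.5]{ags}.

The functionals $\nu\mapsto\int\sigma(w\cdot z+b)\,d\nu(z)$ are $W_2$-continuous. They also separate measures: their second distributional derivatives in $b$ give the distributions of all projections $w\cdot z$, and these determine $\nu$.

The pairs of points of $\mathcal Z$ at distance at least $\delta$ form a compact set. So finitely many of these functionals, together with $\bs$, form a continuous map $H:\mathcal Z\to\R^N$ that separates all such pairs. By compactness again, there is $\varrho>0$ such that $|H(Z)-H(Z')|<\varrho$ forces $Z$ and $Z'$ to be at distance less than $\delta$.

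Cover $H(\mathcal Z)$ by finitely many open balls of radius $\varrho$ with centres $H(Z(\xi_i))$, where $\xi_i\in\cK$. Let $(\psi_i)$ be a subordinate continuous partition of unity on $H(\mathcal Z)$, and put $g=\sum_i\psi_i\,\beta(\xi_i)$. By \eqref{eq:stab},
\[
|g(H(Z(\xi)))-\beta(\xi)|\le\tfrac32\Omega\qquad(\xi\in\cK).
\]
ReLU networks with one hidden layer are dense in the continuous functions on a compact subset of $\R^N$ \cite{leshno}. Choose such a network $R$ with $|R-g|\le\Omega/2$ on $H(\mathcal Z)$.

\medskip\noindent\textbf{Step 4: Combining the errors}

The map $\cG_\theta(\xi)=\cD\big(R(H(Z(\xi)))\big)$ has the form \eqref{eq:net}, and its weights do not depend on the sample. Since $\cD$ is an isometry, \eqref{eq:dec} and Step 3 give
\[
\|\cG(\xi)-\cG_\theta(\xi)\|_{L^2}\le\|u-\Pi_mu\|_{L^2}+|\beta(\xi)-R(H(Z(\xi)))|\le3\Omega .\qedhere
\]
\end{proof}

\noindent\emph{Remark.} Suppose that \eqref{eq:mod} holds without the metric term of \eqref{eq:dis}, as in Case 1. Then the proof of part (i) needs from Theorem \ref{thm:rec} only its opening estimate of $\|S-S'\|$. The only other facts used are that $P_t$ is a symmetric Markov semigroup, that $\lambda_k\ge ck^{2/n}$, and that $\lambda_k$ and $\|\phi_k\|_\infty$ are bounded over the family for each $k$. For such operators, part (i) therefore also holds for the Neumann Laplacians of any family of compact connected manifolds with boundary satisfying these bounds, with no curvature assumption.

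\section{About the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use scalar inputs.

\medskip\noindent\textbf{Part (a): The decoder}

Take $\cG(\xi)=a$. On a flat $n$-torus of diameter one, the input $a=(1+\lambda_{m+1})^{-\alpha/2}\phi_{m+1}$ has unit $H^\alpha$ norm and is orthogonal to the range of $\cD$. By Weyl's law, its $L^2$ norm is at least $cm^{-\alpha/n}$.

\medskip\noindent\textbf{Part (b): One block}

There exist isospectral flat $4$-tori $M_1,M_2$ that are not isometric \cite{conway}. They belong to $\fM$ when $D$ is large. If $\bs$ is the diameter, rescale both to diameter one. They remain non-isometric, because homothetic isospectral manifolds are isometric. In either case they have the same $\bs$ and the same sequence of eigenvalue multiplicities.

Let $\cG(\xi)$ be the constant function $\inf_\pi\|d-d_{M_1}\|_{L^2(\pi\otimes\pi)}$, where $\pi$ couples $M$ with $M_1$. The Gromov--Wasserstein distance is a metric on isomorphism classes of compact metric measure spaces with full support \cite{memoli}. So $\cG$ has modulus $\omega(t)=t$, vanishes on $M_1$, and equals some $c_*>0$ on $M_2$.

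Take $a=0$. All channels entering the block are constant, with the same values on both tori, so $\cR$ receives the same vector. The output of the network is therefore $Q(\Phi_m(x))$, with one continuous function $Q$ for both tori and all eigenbases.

Now rotate the basis of each nonconstant eigenspace by an independent Haar-distributed orthogonal matrix. On a flat torus, the squares of an orthonormal basis of an $l$-dimensional eigenspace sum to $l$ at every point. For each $x$, the values of the rotated basis at $x$ are thus uniform on the sphere of radius $\sqrt l$, independently for different eigenspaces. Hence the expectation of $\int Q(\Phi_m)\,d\mu$ is the same on both tori. The $L^2$ error dominates the error in the mean, so it is at least $c_*/2$ for some eigenbasis of one of them.

\medskip\noindent\textbf{Part (c): A bounded number of modes}

Let $T$ be a flat $(n-1)$-torus of diameter one, and let $\cG(\xi)$ be the constant function
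\[
\sup_k\big|(1+\lambda_k(M))^{-1/2}-(1+\lambda_k(T))^{-1/2}\big| .
\]
By the min--max principle, the ordered positive eigenvalues of $S$ and $S'$ differ by at most $\|S-S'\|$. So $\cG$ has modulus $\omega(t)=t$, and it vanishes on $T$.

Put $\Lambda^2=2\lambda_m(T)$, so that $\Lambda\asymp m^{1/(n-1)}$. Let $M$ be the product of $T$ with a circle of radius $1/\Lambda$, which lies in $\fM$ for large $m$. Its first $m$ nonconstant eigenpairs can be taken to be those of $T$, pulled back to $M$. For $a=0$, induction over the layers shows that the output on $M$ is the pullback of the output on $T$. It therefore suffices to show that $\cG\ge c/\Lambda$ on $M$.

Let $N(t)\sim c\,t^{n-1}$ count the eigenvalues of $T$ not exceeding $t^2$. Choose $A=A(n)$ such that
\[
A_1:=\sqrt{A^2+1}<A_2:=2^{1/(n-1)}A .
\]
Using the three lowest modes of the circle, we find at least $3N(A\Lambda)$ eigenvalues of $M$ not exceeding $(A_1\Lambda)^2$. On the other hand, $N(A_2\Lambda)\sim2N(A\Lambda)$. For large $m$, some index $k$ thus has $\lambda_k(M)\le(A_1\Lambda)^2$ and $\lambda_k(T)>(A_2\Lambda)^2$. This gives $\cG\ge c/\Lambda$ on $M$.

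If $\bs$ is the diameter, rescale $M$ to diameter one. This leaves the eigenfunctions unchanged and multiplies the eigenvalues by $1+O(\Lambda^{-2})$, so the same conclusion holds.
\end{proof}

\end{document}
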